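# Delayed Imitation Can Fail for Every Stationary Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

DIDA (Liotet et al., 2022) handles an observation delay $\Delta$ by imitating an undelayed expert. Its analysis suggests that a smoother or noisier expert can teach better than an optimal one. We show that, in the worst case, the freedom to choose the expert is worth at most a logarithmic factor. We consider finite Euclidean MDPs with Lipschitz rewards, Wasserstein-nonexpansive transitions and bounded one-step variance. With effective horizon $H$, exact imitation of an optimal expert loses $O(\sqrt\Delta H^2)$. For every integer $\Delta\ge1$ and all large $H$, we construct such an MDP, with at most eight actions, and an initial state from which exact imitation of *every* stationary Markov expert loses $\Omega(\sqrt\Delta H^2/\log H)$. A periodic action sequence loses only $O(\sqrt\Delta H)$ there. We also treat students that are greedy or softmax for an arbitrary critic that looks $m$ steps into the past. For fixed $\Delta$ and $m\le\Delta-2$, all of them can be made to lose $\Omega(H^2/\log H)$. For $m=\Delta-1$, one of them is always an optimal delayed policy.

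## 1. Introduction

An agent whose observations arrive late must act without knowing the current state. A convenient way to train it is to solve the task without delay and then distill the solution into a delayed student. Liotet et al. (2022) introduced this scheme as DIDA and bounded the gap between expert and student under Lipschitz assumptions. Their bound improves with the smoothness of the expert. They therefore point to a trade-off, in which the expert gives up some return in order to be easier to imitate.

We ask how much this trade-off can achieve. The designer may know the model, the delay and the initial state. The designer may then pick any stationary expert, however poor its own return, and imitation is exact. Is there always an expert whose student is nearly as good as the best delayed policy?

There is not, even when transitions are nonexpansive and their variance is bounded. The table gives worst-case losses relative to the undelayed optimum in this class. The reward constant and the noise level are set to one, and $H$ is large.

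| Delayed policy | Worst-case loss |
|---|---|
| Best fixed action sequence | $O(H\sqrt{H+\Delta})$ |
| DIDA with an optimal expert | $O(\sqrt\Delta H^2)$ |
| **DIDA with the best stationary expert** | $\Omega(\sqrt\Delta H^2/\log H)$ |

The first two rows are elementary, and the third is our main result (Theorem 4). In the MDP that proves it, every student earns a vanishing fraction of the optimal return. An agent that ignores its observations and repeats a short word earns almost all of it.

Our second result (Theorem 6) concerns other ways to distill. For fixed $\Delta\ge2$, a loss of order $H^2/\log H$ persists for deterministic students trained with any loss, and for greedy or softmax students of any critic. It persists if the teacher looks up to $\Delta-2$ steps into the past, and this threshold is exact.

Section 3 defines the students and Section 4 reviews earlier work. Section 5 describes the construction and Section 6 states the results. The proofs are in the appendices.

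## 2. Preliminaries

**Reinforcement learning.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a kernel $p$, a reward $r$ and a discount $\gamma<1$. We write $H=1/(1-\gamma)$, and $V^*,Q^*$ for the optimal undelayed value functions. An *expert* is a stationary Markov policy $\pi_E(a\mid s)$, possibly randomized. Logarithms are natural, and $z^+=\max(z,0)$.

**Smooth MDPs.** Fix $L_r,\sigma>0$. Let $\mathcal S\subset\mathbb R^d$ carry the Euclidean norm, let $d_{\mathcal A}$ be a metric on $\mathcal A$, and let $W_1$ be the Wasserstein distance. We call the MDP *smooth* if, for all states and actions,

$$
\begin{aligned}
W_1\big(p(\cdot\mid s,a),p(\cdot\mid \hat s,\hat a)\big)&\le \|s-\hat s\|+d_{\mathcal A}(a,\hat a),\\
|r(s,a)-r(\hat s,\hat a)|&\le L_r\big(\|s-\hat s\|+d_{\mathcal A}(a,\hat a)\big),\\
\mathbb E_{s'\sim p(\cdot\mid s,a)}\|s'-\mathbb Es'\|^2&\le\sigma^2 .
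\end{aligned}
$$

The first two conditions are the Lipschitz assumption of Liotet et al. (2022) with $L_P=1$. The third controls the belief variance that appears in their Euclidean bound.

## 3. Problem definition

The delay $\Delta\ge1$ is a known integer. At time $t$ the agent sees the augmented state $x_t=(s_{t-\Delta},a_{t-\Delta},\dots,a_{t-1})$. The belief $b(\cdot\mid x_t)$ is the conditional law of $s_t$. For a delayed policy $\tilde\pi$, define

$$
V^{\tilde\pi}(x)=\mathbb E\Big[\sum_{t\ge0}\gamma^tr(s_t,a_t)\,\Big|\,x_0=x\Big],
\qquad
\operatorname{Loss}(\tilde\pi,x)=\mathbb E_{s\sim b(\cdot\mid x)}V^*(s)-V^{\tilde\pi}(x).
$$

Exact imitation of $\pi_E$ gives the policy analyzed by Liotet et al. (2022), which we call the *DIDA student* of $\pi_E$:

$$
\pi_b(a\mid x)=\sum_s b(s\mid x)\,\pi_E(a\mid s). \tag{1}
$$

To cover other forms of distillation, fix $0\le m<\Delta$. Let $h_t=(s_{t-m},a_{t-m},\dots,a_{t-1},s_t)$ be the most recent *window*, and let $\mu_x$ be its law given $x_t=x$.

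**Definition.** A *convex student of order $m$* is a policy $\tilde\pi(\cdot\mid x)=F(\mu_x)$, where $F$ maps laws on windows to laws on actions and $\{\mu:F(\mu)(a)>1/2\}$ is convex for every $a$.

For an arbitrary teacher $\pi(a\mid h)$ or an arbitrary real table $Q(h,a)$, the following students are convex.

- **Averaging:** $F(\mu)=\mathbb E_\mu\pi(\cdot\mid h)$. The sets in the definition are half-spaces. For $m=0$ this is (1).
- **Greedy:** play a maximizer of $\mathbb E_\mu Q(h,a)$, with ties broken uniformly or in a fixed order. The sets are intersections of half-spaces. This includes a deterministic student that minimizes any expected imitation loss over $\mathcal A$.
- **Softmax:** $F(\mu)(a)\propto\exp\mathbb E_\mu Q(h,a)$. The sets are given by the convex condition $\sum_{a'\ne a}\exp\mathbb E_\mu[Q(h,a')-Q(h,a)]<1$.

## 4. Related works

The closest work is Liotet et al. (2022). Besides their upper bounds, they give a Gaussian example in which every delayed policy loses order $L_r\sigma\sqrt\Delta H$. Derman et al. (2021), Chen et al. (2023) and Karamzade et al. (2024) also give examples in which delay is costly. Such examples measure the value of the missing information. In ours that information is nearly worthless, and the loss is caused by imitation. Liotet et al. (2021, Proposition VI.1) show that policies based on the belief can be suboptimal, without a rate under smoothness assumptions.

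A second line of work guides a delayed agent with a critic. Agarwal and Aggarwal (2021) act greedily on the belief average of an undelayed $Q$-function, as in QMDP (Littman et al., 1995). The soft improvement step of Wu et al. (2024) takes a softmax of the posterior average of a critic with a shorter auxiliary delay. The ideal policies of these methods are convex students, of order zero and of order the auxiliary delay respectively. Bozkurt et al. (2026) bound the loss of certainty-equivalent policies without assuming that the policy is smooth. Proposition 1(a) is a simple analogue of their bound.

A third line studies privileged teachers under partial observation. Distilling an optimal teacher is known to fail in some problems (Weihs et al., 2021; Warrington et al., 2021; Cai et al., 2024), and a suboptimal teacher can do better (Song et al., 2025). Warrington et al. (2021) optimize the teacher for the student's return. Our lower bound applies to any such optimization when the teacher reads only the current MDP state. It does not apply to a teacher that also receives the student's full input, as in Li et al. (2025). We know of no earlier lower bound for smooth delayed MDPs that holds for all experts and separates their students from the best delayed policy.

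Several ingredients are classical. These are combination locks with resets (Koenig and Simmons, 1993), the weakness of stationary policies under state aliasing (Singh et al., 1994), and the parity obstruction to linear separation (Minsky and Papert, 1969). Our contribution is to make them defeat every teacher of a fully observed MDP whose dynamics are nonexpansive.

## 5. Locks for Delays

Nonexpansiveness rules out the usual way to build a hard instance. An action sequence that carries one state to a distant rewarding region must drag all nearby states with it. A single mistake therefore cannot leave the agent far behind for good. Instead, we let one periodic word make progress from every state, and we prevent the student from typing that word for long.

### 5.1 Locks

We refer to actions as letters. A *lock* consists of the following data:

- a word $w_0\cdots w_{K-1}$ with $K\ge2$, indexed by *phases* $j\in\mathbb Z_K$, in which the letter $\star=w_0$ occurs only once;
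- a finite set $Y$ of *controls*, each with a set $J(y)\subset\mathbb Z_K$ of compatible phases;
- a kernel $P(y'\mid y,a)$ and a number $\varepsilon\in(0,1)$.

The control $y$ *accepts* $a$ if $a=w_j$ for some $j\in J(y)$, and *rejects* it otherwise. We require three properties.

- **(L1)** If $j\in J(y)$ and $P(y'\mid y,w_j)>0$, then $j+1\in J(y')$.
- **(L2)** If $P(y'\mid y,\star)>0$, then $1\in J(y')$.
- **(L3)** Each $P(\cdot\mid y,a)$ has an atom of mass at least $1-\varepsilon$.

A control with several compatible phases does not tell the expert which letter comes next. We write $M=K|Y|$.

### 5.2 The MDP of a lock

Fix a depth $N\ge2$ and let $\bar k=N+\lceil H\rceil$. There are *inner* states $\langle y,\ell\rangle$ with $y\in Y$ and $0\le\ell<N$. There are *outer* states $[j,k]$ with $j\in\mathbb Z_K$ and $0\le k\le\bar k$. The integers $\ell$ and $k$ are called levels. For a letter $a$, put $\iota=\mathbf 1\{a=\star\}$.

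From $\langle y,\ell\rangle$, draw $y'\sim P(\cdot\mid y,a)$ and set

$$\ell'=\ell\,\mathbf 1\{y\text{ accepts }a\}+\iota .$$

The next state is $\langle y',\ell'\rangle$ if $\ell'<N$. Otherwise the state *exits* to $[1,N]$.

From $[j,k]$, the next state is $[j',k']$, where

$$j'=\begin{cases}1&a=\star,\\ j+1&a\ne\star,\end{cases}\qquad k'=\min\big(k\,\mathbf 1\{a=w_j\}+\iota,\ \bar k\big).$$

Before scaling, the reward is $0$ at inner states and $(k-N)^+$ at $[j,k]$.

The initial augmented state $x^\circ$ consists of any inner state of level $0$, followed by $\Delta$ copies of $w_1$. Thus $s_0$ is inner and has level $0$. A policy is *confined* if, starting from $x^\circ$,

$$\Pr(s_t\text{ is outer})\le tH^{-3}\qquad\text{for all }t\ge0 .$$

## 6. Theoretical analysis of the construction

We first record the upper bounds against which the lower bounds should be read.

**Proposition 1.** *In a smooth MDP, the following hold for every $x$.*

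*(a) The DIDA student of an optimal expert has loss at most $\sqrt{2\Delta}\,L_r\sigma H^2$.*

*(b) Some fixed action sequence has loss at most $L_r\sigma H\sqrt{2(H+\Delta)}$.*

The main geometric step is that every lock can be made smooth, at a cost only linear in its depth. For a given lock, put

$$\kappa=\frac{L_r\sigma}{\sqrt{12M\varepsilon}} .$$

**Lemma 2 (Realization).** *Multiply the rewards in the MDP of a lock by $\kappa/N$. Its states can be placed in $\mathbb R^d$ with $d=O(MN)$, and its actions can be given a metric, so that the MDP is smooth.*

**Lemma 3 (Values).** *Suppose $H\ge2KN$. In the MDP of Lemma 2, started at $x^\circ$, the sequence $a_t=w_{t\bmod K}$ has value at least $\kappa H^2/(16KN)$ and loss at most $\kappa H$. Every confined policy has value at most $\kappa$.*

It remains to find locks of bounded size, with $\varepsilon$ of order $1/\Delta$, that confine every DIDA student at depth $O(\log H)$. Appendix C constructs them, which gives our main result.

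**Theorem 4.** *There are universal constants $c>0$ and $H_0$ with the following property. For every integer $\Delta\ge1$ and every $H\ge H_0$, there are a smooth MDP, with at most eight actions and dimension $O(\log H)$, and an augmented state $x^\circ$ such that:*

*(a) a periodic action sequence has value at least $cL_r\sigma\sqrt\Delta\,H^2/\log H$ and loss at most $L_r\sigma\sqrt\Delta\,H$ at $x^\circ$;*

*(b) for every stationary Markov expert, the DIDA student satisfies $0\le V^{\pi_b}(x^\circ)\le L_r\sigma\sqrt\Delta$.*

The undelayed optimum is at least the value of the periodic sequence. Subtracting (b) from (a), enlarging $H_0$ if necessary, and using Proposition 1(a) gives the following.

**Corollary 5.** *For $\Delta\ge1$ and $H\ge H_0$,*

$$
\frac c2\,\frac{L_r\sigma\sqrt\Delta\,H^2}{\log H}
\ \le\
\sup_{\text{smooth MDP},\,x}\ \inf_{\pi_E}\ \operatorname{Loss}(\pi_b,x)
\ \le\
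\sqrt2\,L_r\sigma\sqrt\Delta\,H^2 .
$$

Thus smoothing the expert, adding noise to it, or training it jointly with the student can improve the guarantee of Proposition 1(a) by at most a factor $O(\log H)$. By Proposition 1(b), the worst-case loss of the best expert's student exceeds that of the best delayed policy by a factor

$$\Omega\Big(\sqrt{H\min(\Delta,H)}\big/\log H\Big).$$

Stationarity is essential here, since an expert with a clock can dictate any fixed action sequence.

One may instead change the imitation loss, use a critic, or give the teacher some memory. The next theorem determines how much memory convex students need.

**Theorem 6.** *There are universal constants $c,C>0$ with the following properties.*

*(a) Let $0\le m\le\Delta-2$, $H\ge2$ and $H\ge C\Delta\log H$. There are a smooth MDP with eight actions and an augmented state at which every convex student of order $m$ has value at most $L_r\sigma$. At the same state, a periodic action sequence has loss at most $L_r\sigma H$ and value at least*

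$$\frac{c\,L_r\sigma H^2}{(m+1)\,\Delta\log H}.$$

*(b) In every finite MDP, some greedy student of order $\Delta-1$ is an optimal delayed policy.*

Part (b) is a rewriting of the Bellman equation. For $\Delta=1$ it is the recursion behind the fast informed bound of Hauskrecht (2000). We include it because it shows that the range of $m$ in part (a) cannot be extended.

## 7. Conclusion

In nonexpansive Euclidean MDPs with bounded variance, the worst-case loss of DIDA has order $\sqrt\Delta H^2$ up to one logarithm, however the stationary expert is chosen. Most of this loss can be avoided by a policy that uses no observations. At a fixed delay, convex students face the same obstruction until their teacher looks $\Delta-1$ steps into the past.

We have not determined whether the logarithm is necessary, or whether the dependence on $\Delta$ and $m$ in Theorem 6(a) is tight. Our examples have well-separated actions and large deterministic moves. They do not settle the rates under strict contraction or a small time-Lipschitz constant. Students that apply a general nonlinear map to a predicted state are also outside our results.

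## References

- Agarwal, M. and Aggarwal, V. (2021). Blind decision making: Reinforcement learning with delayed observations. *ICAPS*.
- Bozkurt, B., Mahajan, A., Nayyar, A. and Ouyang, Y. (2026). Sub-optimality bounds for certainty equivalent policies in partially observed systems. arXiv:2602.02814.
- Cai, Y. et al. (2024). Provable partially observable reinforcement learning with privileged information. arXiv:2412.00985.
- Chen, M. et al. (2023). Efficient reinforcement learning with impaired observability: Learning to act with delayed and missing state observations. arXiv:2306.01243.
- Derman, E., Dalal, G. and Mannor, S. (2021). Acting in delayed environments with non-stationary Markov policies. arXiv:2101.11992.
- Hauskrecht, M. (2000). Value-function approximations for partially observable Markov decision processes. *JAIR* 13.
- Hinderer, K. (2005). Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research* 62.
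- Karamzade, A. et al. (2024). Reinforcement learning from delayed observations via world models. arXiv:2403.12309.
- Koenig, S. and Simmons, R. (1993). Complexity analysis of real-time reinforcement learning. *AAAI*.
- Krasovskii, N. and Subbotin, A. (1988). *Game-Theoretical Control Problems*. Springer.
- Li, Y., Xie, G. and Lu, Z. (2025). Guided policy optimization under partial observability. arXiv:2505.15418.
- Liotet, P., Maran, D., Bisi, L. and Restelli, M. (2022). Delayed reinforcement learning by imitation. arXiv:2205.05569.
- Liotet, P., Venneri, E. and Restelli, M. (2021). Learning a belief representation for delayed reinforcement learning. *IJCNN*.
- Littman, M., Cassandra, A. and Kaelbling, L. (1995). Learning policies for partially observable environments: Scaling up. *ICML*.
- Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
- Singh, S., Jaakkola, T. and Jordan, M. (1994). Learning without state-estimation in partially observable Markovian decision processes. *ICML*.
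- Song, Y. et al. (2025). To distill or decide? Understanding the algorithmic trade-off in partially observable reinforcement learning. arXiv:2510.03207.
- Warrington, A. et al. (2021). Robust asymmetric learning in POMDPs. arXiv:2012.15566.
- Weihs, L. et al. (2021). Bridging the imitation gap by adaptive insubordination. *NeurIPS*.
- Wu, Q. et al. (2024). Boosting reinforcement learning with strongly delayed feedback through auxiliary short delays. arXiv:2402.03141.

## A. General Results

**Proof of Proposition 1.** Testing $W_1$ against linear functions shows that the mean of $p(\cdot\mid s,a)$ is $1$-Lipschitz in $s$. Hence, if $s$ and $\hat s$ receive the same action and move independently,

$$\mathbb E\|s'-\hat s'\|^2\le\|s-\hat s\|^2+2\sigma^2. \tag{2}$$

In particular, two independent samples from a belief have mean squared distance at most $2\Delta\sigma^2$.

(a) A Bellman backup turns a Lipschitz constant $L$ into at most $L_r+\gamma L$. So $Q^*(\cdot,a)$ is $L_rH$-Lipschitz, as in Hinderer (2005). Telescoping gives the delayed performance difference identity of Liotet et al. (2022):

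$$\operatorname{Loss}(\pi_b,x)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V^*(s_t)-Q^*(s_t,a_t)\big].$$

Generate $a_t$ by drawing $\hat s\sim b(\cdot\mid x_t)$ and querying the expert at $\hat s$. Given $x_t$, the states $s_t$ and $\hat s$ are independent and have the same law. Therefore $\mathbb EV^*(s_t)=\mathbb EQ^*(\hat s,a_t)$. Each expectation in the sum is then at most $L_rH\,\mathbb E\|\hat s-s_t\|\le L_rH\sigma\sqrt{2\Delta}$.

(b) We follow a simulated guide, an idea from Krasovskii and Subbotin (1988). Draw $\hat s_0\sim b(\cdot\mid x)$ and simulate an optimal trajectory from it, independently of the real system. Play the actions of that trajectory. By (2) and Jensen's inequality, the loss is at most

$$L_r\sigma\sum_{t\ge0}\gamma^t\sqrt{2(t+\Delta)}\le L_r\sigma H\sqrt{2(H+\Delta)} .$$

This policy is a mixture of fixed sequences, so one of them does at least as well. ∎

## B. Realizing a Lock

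### B.1 Proof of Lemma 2

We first work without scaling. Put $D^2=6MN^2$.

**The embedding.** Take orthonormal vectors $e_{y,j,i}$ indexed by $Y\times\mathbb Z_K\times\{0,1\}$, and define

$$\xi_y=K^{-1/2}\sum_je_{y,j,\mathbf 1\{j\in J(y)\}},\qquad \eta_j=|Y|^{-1/2}\sum_ye_{y,j,1}.$$

Each of these two families is orthonormal, and $\xi_y\cdot\eta_j=\mathbf 1\{j\in J(y)\}/\sqrt M$.

Define $\phi_\ell,\chi_k\in\mathbb R^{N+1}$ by $\phi_\ell(0)=\ell$, $\chi_k(0)=k$ and, for $1\le i\le N$,

$$\phi_\ell(i)=-\frac{(\ell-i+\frac12)^+}{\sqrt N},\qquad \chi_k(i)=\sqrt N\,\mathbf 1\{i\le k\}.$$

For $\ell<N$ we have $\|\phi_\ell\|^2\le2N^2$. The product $\phi_\ell\cdot\phi_{\hat\ell}$ is nonnegative and nondecreasing in each index. Also $\chi_k\cdot\chi_{\hat k}=k\hat k+N\min(k,\hat k,N)$, and

$$2\,\phi_\ell\cdot\chi_k=2k\ell-\sum_{i=1}^{\min(k,\ell)}\big(2(\ell-i)+1\big)=k^2-\big((k-\ell)^+\big)^2 .$$

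Place $\langle y,\ell\rangle$ at $\sqrt M\,\xi_y\otimes\phi_\ell$, and add a coordinate used by this state alone to bring its squared norm to $D^2$. Place $[j,k]$ at $\eta_j\otimes\chi_k$. If $k<N$, add a private coordinate to bring its squared norm to $k^2+N^2$. For $k\ge N$ it already has that squared norm. The dimension is $O(MN)$.

The squared distances between distinct states are

$$\|\langle y,\ell\rangle-\langle\hat y,\hat\ell\rangle\|^2=2D^2-2M\,\mathbf 1\{y=\hat y\}\,\phi_\ell\cdot\phi_{\hat\ell}\ \in[8MN^2,\,2D^2], \tag{3}$$

$$\|[j,k]-[\hat\jmath,\hat k]\|^2=\begin{cases}(k-\hat k)^2+2N\big(N-\min(k,\hat k,N)\big)&j=\hat\jmath,\\ k^2+\hat k^2+2N^2&j\ne\hat\jmath,\end{cases} \tag{4}$$

$$\|\langle y,\ell\rangle-[j,k]\|^2=D^2+N^2+\big((k-\beta)^+\big)^2,\qquad \beta=\ell\,\mathbf 1\{j\in J(y)\}. \tag{5}$$

All of these are positive, so the embedding is injective. For a common letter $a$, we now couple the transitions from two distinct states so that their distance never increases.

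**Two inner states.** If both exit, they merge. If exactly one exits, (5) bounds the new squared distance by $D^2+2N^2\le8MN^2$, which suffices by (3).

Suppose neither exits. If $y\ne\hat y$, the old squared distance is $2D^2$, the largest value in (3). If $y=\hat y$, draw the same $y'$ for both states. A rejection merges them. An acceptance adds $\iota$ to both levels, which cannot decrease $\phi_\ell\cdot\phi_{\hat\ell}$.

**Two outer states.** Suppose $j=\hat\jmath$. The states merge unless $a=w_j$. If $a=w_j$, their phases remain equal, $|k-\hat k|$ does not grow, and $\min(k,\hat k)$ does not fall.

Suppose $j\ne\hat\jmath$. If $a\ne\star$, the phases remain distinct and neither level grows. If $a=\star$, both phases become $1$. At least one old phase was nonzero, so one new level is $1$, and the other lies between $1$ and $\max(k,\hat k)+1$. The new squared distance is at most $\max(k,\hat k)^2+2N^2$.

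**An outer state and an inner state that does not exit.** Let $\beta'$ be the new value of $\beta$ in (5). By (L2), $\beta'\ge\iota$. If $a\ne w_j$, then $k'=\iota$, so $(k'-\beta')^+=0$.

If $a=w_j$, then $j'=j+1$ and $k'\le k+\iota$. Moreover $\beta'\ge\beta+\iota$. This follows from (L1) when $j\in J(y)$, and from $\beta=0$ otherwise. Hence $(k'-\beta')^+\le(k-\beta)^+$.

**An outer state and an inner state that exits.** Here $a=\star$, $\ell=N-1$ and $0\in J(y)$. Both new states have phase $1$, so their squared distance is at most $(k'-N)^2+2N^2$. If $k'\le N$, this is at most $3N^2\le D^2$. If $k'>N$, then $j=0$ and $\beta=N-1$, so $k'-N\le k-\beta$. In both cases the new squared distance is at most (5).

Thus the kernel is nonexpansive in the state.

**Rewards and variance.** By (4), two outer states are at distance at least $|k-\hat k|$. By (5), the state $[j,k]$ is at distance at least $(k-N)^+$ from every inner state. So the unscaled reward is $1$-Lipschitz.

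Outer transitions and exits are deterministic. By (L3) and (3), every other transition has variance at most $2\varepsilon D^2$.

**Scaling.** Multiply the state vectors by $\lambda=\sigma/(D\sqrt{2\varepsilon})$ and the rewards by $L_r\lambda=\kappa/N$. Put distinct actions at distance $\operatorname{diam}\mathcal S$ from one another. The transition inequality for distinct actions then holds automatically, and the reward does not depend on the action. The resulting MDP is smooth. ∎

### B.2 Proof of Lemma 3

We compute with unscaled rewards. By (L1) and (L2), the periodic sequence has level $\min(\lceil t/K\rceil,\bar k)$ at time $t$. Its reward is therefore

$$\min\big((\lceil t/K\rceil-N)^+,\lceil H\rceil\big).$$

For $t\ge H\ge2KN$ this is at least $H/(2K)$. Since $H\ge2$, we have $\sum_{t\ge\lceil H\rceil}\gamma^t\ge H\gamma^{H+1}\ge H/8$. So the value is at least $H^2/(16K)$.

Under any policy, the level can rise to a value above $N$ only through a $\star$ played at outer phase $0$. Such a letter comes at least $K$ steps after the previous $\star$. The reward at time $t$ is therefore at most $\min(t/K,\lceil H\rceil)$. This exceeds the periodic reward by at most $N$, so the periodic sequence has loss at most $NH$.

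A confined policy has value at most $H^{-3}\sum_tt^2\gamma^t\le2$. Multiplying the three bounds by $\kappa/N$ and using $N\ge2$ proves the lemma. ∎

## C. Confining the Students

### C.1 A criterion

**Lemma 7.** *Let $n\ge1$ be an integer, let $q\in(0,1)$, and let $N=1+n\lceil3q^{-1}\log H\rceil$. Consider any history up to and including a $\star$ that brings an inner state to level $\ell\le N-n$. The history does not include the newly drawn control. Suppose that, given any such history, the level reaches $\ell+n$ without a rejection with probability at most $1-q$. Then the policy is confined.*

**Proof.** If $s_t$ is outer, then one of $a_0,\dots,a_{t-1}$ is a $\star$ that sets the level to $1$, after which the level climbs to $N$ without a rejection. For each of these $t$ starting times, the probability is at most $(1-q)^{(N-1)/n}\le H^{-3}$. ∎

### C.2 Proof of Theorem 6

**The lock for (a).** The eight letters are $\star$, a pause $\circ$, two answers $\alpha_0,\alpha_1$, and four confirmations $\zeta_0,\dots,\zeta_3$. The word is

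$$\star\quad\circ^m\alpha_0\zeta_0\quad\circ^m\alpha_1\zeta_1\quad\circ^m\alpha_0\zeta_2\quad\circ^m\alpha_1\zeta_3 ,$$

so $K=4m+9$. We call its four blocks *questions* and index them modulo $4$. For $i=0,\dots,3$, question $i$ starts at phase $j_i=1+i(m+2)$. The controls are as follows.

| Control | Compatible phases |
|---|---|
| $(z,e)$, with $z\in\mathbb Z_4$ and $0\le e\le m$ | $j_{z-1}+e$ and $j_z+e$ |
| $G_i$, with $i\in\mathbb Z_4$ | $j_i+m+1$ |
| End | $0$ |
| Dead | none |

To *start question $i$* means to move to $(z,0)$ with $z$ uniform on $\{i,i+1\}$. The letter $\star$ starts question $0$ from every control. Any other rejected letter leads to Dead. The remaining transitions are these.

- A pause takes $(z,e)$ to $(z,e+1)$ when $e<m$.
- An answer takes $(z,m)$ to $G_i$, where $i\in\{z-1,z\}$ has the same parity as the index of the answer.
- At $G_i$, the letter $\zeta_i$ starts question $i+1$ if $i<3$, and leads to End if $i=3$.

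These rules satisfy (L1)–(L3) with $\varepsilon=1/2$, and $|Y|=4m+10$.

Fix a convex student $F$. Put $n_0=\lceil\Delta/K\rceil$ and $n=n_0+1$. We verify the hypothesis of Lemma 7 with $q=1/4$. Suppose that $a_{t-1}=\star$ brings the level to $\ell\le N-n$.

**The student leaves the word.** If the student follows the word, then after $n_0$ full periods it answers question $i$ at time

$$\tau_i=t+n_0K+i(m+2)+m .$$

Since $\tau_i-\Delta\ge t$, the state it observes at that time is compatible with its phase in the word. By (L1), every continuation of that state accepts all the queued letters. The posterior level is thus exactly $\ell+n_0<N$.

The value of $z$ for this question first appears at time $\tau_i-m>\tau_i-\Delta$, so it has not been observed. The posterior on windows is therefore

$$\mu_i=\tfrac12\big(\delta_{h^{(i)}}+\delta_{h^{(i+1)}}\big),$$

where $h^{(z)}$ is the window with controls $(z,0),\dots,(z,m)$, level $\ell+n_0$, and $m$ pauses.

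We have $\mu_0+\mu_2=\mu_1+\mu_3$. Suppose that $F(\mu_i)$ gave the correct answer probability above $1/2$ for all four $i$. By convexity, $F$ would then give both $\alpha_0$ and $\alpha_1$ probability above $1/2$ at the common midpoint, which is impossible. Hence the student leaves the word by time $\tau_3$ with probability at least $1/2$.

**Leaving the word risks a rejection.** The first deviation is rejected at once, unless it is the wrong answer to some question $i$ at some time $\tau$. In that case the next control is $G_{i-1}$ if $z=i$, and $G_{i+1}$ if $z=i+1$. These two controls accept no common letter.

The value $z$ first appears at time $\tau-m$. The actions up to time $\tau+1$ use only states up to time $\tau+1-\Delta\le\tau-m-1$. Thus $z$ remains uniform when we condition on this deviation and on $a_{\tau+1}$. The letter $a_{\tau+1}$ is therefore rejected with conditional probability at least $1/2$.

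In either case the rejection comes before level $\ell+n$ is reached. So Lemma 7 applies with $q=1/4$, and the student is confined.

**Parameters.** We have $K\le5\Delta$ and $Kn\le\Delta+2K$, so $KN=O(\Delta\log H)$. The condition $H\ge2KN$ thus holds for a suitable universal $C$. Also $\sqrt M\le10(m+1)$, so

$$\frac{L_r\sigma}{25(m+1)}\le\kappa\le L_r\sigma .$$

Lemmas 2 and 3 now give (a).

**Proof of (b).** Let $\tilde V^*$ be the optimal value function of the augmented MDP. When $m=\Delta-1$, the window $h_t$ and the action $a_t=a$ determine $x_{t+1}$. Define

$$Q(h_t,a)=r(s_t,a)+\gamma\tilde V^*(x_{t+1}).$$

Then $\mathbb E_{\mu_x}Q(h,a)$ is the optimal action value of the augmented MDP at $(x,a)$. The greedy student is therefore optimal. ∎

### C.3 Proof of Theorem 4

It suffices to give, for each $\Delta$, a lock that confines every DIDA student at some depth $N=O(\log H)$, with $M$ bounded by a universal constant and

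$$\frac1{2\Delta}\le\varepsilon\le\frac{11}\Delta .$$

Then $\kappa$ is at most $L_r\sigma\sqrt\Delta$ and at least a universal multiple of it. Also $H\ge2KN$ for all $H$ above a universal $H_0$. The theorem follows from Lemmas 2 and 3.

We treat three ranges of $\Delta$. In each, $\pi_E$ is an arbitrary expert.

#### Delay one

Take the word $01$, with $\star=0$, and $Y=\{0,1,?\}$. Set $J(0)=\{0\}$, $J(1)=\{1\}$ and $J(?)=\mathbb Z_2$. After the letter $a$, the control is $a+1$ or $?$ with equal probability. This is a lock with $\varepsilon=1/2$.

Suppose a $0$ has just brought the level to $\ell<N$, and put $\rho=\pi_E(1\mid\langle ?,\ell\rangle)$. The belief is uniform on $\langle1,\ell\rangle$ and $\langle?,\ell\rangle$. The true control is independent of the student's next action.

If $\rho\le1/2$, the student plays $0$ with probability at least $1/4$. That letter is rejected with probability $1/2$.

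If $\rho>1/2$, the student plays $1$ with probability at least $1/4$, and this letter is accepted. The belief becomes uniform on $\langle0,\ell\rangle$ and $\langle?,\ell\rangle$. The student then plays $1$ again with probability at least $1/4$, and this second $1$ is rejected with probability $1/2$.

So Lemma 7 applies with $n=1$ and $q=1/32$.

#### Delays $2\le\Delta\le21$

DIDA students are convex of order zero. Use the lock of Appendix C.2 with $m=0$.

#### Delays $\Delta\ge22$

Here the control must be random only rarely, yet remain uncertain whatever the student does. We use a slowly changing label that hides one half of the word or the other.

**The lock.** The letters form $\mathbb Z_6$, the word is $012345$, and $\star=0$. Put $B_0=\{0,1,2\}$, $B_1=\{3,4,5\}$ and $\varepsilon=1/\Delta$.

A control is a pair $(\theta,I)$. The *label* $\theta$ lies in $\mathbb Z_{12}$, and $I$ is a singleton of $\mathbb Z_6$ or one of $B_0,B_1$. Set $J(\theta,I)=I+1$.

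The label evolves independently of the actions. The *resting* labels $0$ and $6$ advance by one with probability $\varepsilon$, and otherwise stay put. Every other label advances by one surely. After the letter $a$, if the new label is $\theta'$, the new set is

$$I'=\begin{cases}B_i&\text{if }\theta'=6i\text{ and }a\in B_i\text{ for some }i\in\{0,1\},\\ \{a\}&\text{otherwise.}\end{cases}$$

Since $a\in I'$ always, (L1) and (L2) hold. Property (L3) is immediate.

A *round* is the stretch of an action sequence from one $0$ to the next, including both. A round is *good* if it begins with $0123$, or if it contains a $3$ and its first $3$ is followed by $450$. An action history is *safe* if it does not contain $N-1$ consecutive good rounds.

**Step 1: after a safe history, every possible state is inner.** Consider a round with $a_{t-1}=a_{t'}=0$. Take any possible sequence of inner states that accepts all of $a_t,\dots,a_{t'}$. We show that the round is good.

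Suppose the labels $0$ and $6$ both occur among the times $t,\dots,t'$. Strictly between them lie five consecutive times $v,\dots,v+4$ with non-resting labels. At each such time $u$, acceptance forces $a_u=a_{u-1}+1$. So $a_{v-1},\dots,a_{v+4}$ run through all of $\mathbb Z_6$. But their indices lie in $[t,t'-1]$, where no letter is $0$. This is a contradiction, so one resting label is absent.

If label $0$ is absent, each letter of $B_0$ before the end of the round is followed by its successor. The round then begins with $0123$.

Suppose label $6$ is absent. An accepted letter following a letter of $B_0$ always lies in $\{1,2,3\}$, so the round contains a $3$. Each letter of $B_1$ is followed by its successor, so the first $3$ is followed by $450$.

An exit requires $N-1$ consecutive rounds that are accepted in this sense. It is therefore impossible during a safe history, whatever the labels. In particular, the beliefs are then supported on inner states.

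**Step 2: the student errs in each half of the word.** From now on, condition on the entire true label sequence. The state $x_t$ is then determined by the past actions, and $a_t$ still has law $\pi_b(\cdot\mid x_t)$.

Let $i\in\{0,1\}$, and suppose the history is safe and ends with $a_{t-1}=3i$. We claim that

$$\Pr\big((a_t,a_{t+1},a_{t+2})=(3i+1,\,3i+2,\,3i+3)\big)\le\frac{17}{18}. \tag{6}$$

First, from any label, the label chain is at $6i$ after $\Delta-1$ steps with probability at least $1/8$. Indeed, it reaches a resting label within five steps. If that label is $6i$, it stays there with probability at least $(1-\varepsilon)^\Delta\ge1/4$. Otherwise it has at least $\Delta-11\ge\Delta/2$ departure times that bring it to $6i$ in time. For each of them, departing then and remaining at $6i$ has probability at least $\varepsilon/4$.

Let $b_0,b_1,b_2$ be the beliefs at times $t,t+1,t+2$ when the student plays $3i+1$ and $3i+2$. Neither letter is $0$, so the history remains safe. Two consecutive label transitions cannot both be departures from a resting label. We may therefore choose $g\in\{0,1\}$ such that the true transition from time $t+g-\Delta$ to time $t+g-\Delta+1$ has probability at least $1-\varepsilon$.

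Let $\mu$ be the law obtained by starting at the true state $s_{t+g-\Delta+1}$ and applying the next $\Delta-1$ letters with fresh randomness. Then $b_g\ge(1-\varepsilon)\mu$. The belief $b_{g+1}$ is obtained from $\mu$ by applying the letter $3i+g+1$.

Let $\nu$ be the restriction of $\mu$ to label $6i$. It has mass at least $1/8$. It is supported on states with control $(6i,B_i)$, because the preceding letter $3i+g$ lies in $B_i$. At such a state, the letter $3i+g+1$ is accepted, lies in $B_i$, and is not $0$. The state therefore remains unchanged with probability $1-\varepsilon$. Hence

$$b_g\ge(1-\varepsilon)\nu\qquad\text{and}\qquad b_{g+1}\ge(1-\varepsilon)\nu .$$

The event in (6) requires different letters at these two beliefs. By (1), the two error probabilities add up to at least

$$(1-\varepsilon)\sum_s\nu(s)\big[2-\pi_E(3i+g+1\mid s)-\pi_E(3i+g+2\mid s)\big]\ \ge\ \frac{1-\varepsilon}8\ \ge\ \frac19 .$$

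One of them is at least $1/18$, which proves (6).

**Step 3: confinement.** Consider a round whose opening $0$ ends a safe history. By (6) with $i=0$, the student departs from $0123$ with probability at least $1/18$.

Condition on such a departure. If the round never contains a $3$, it is not good. Otherwise its first $3$ occurs at or after the departure, and the history is still safe at that point. By (6) with $i=1$, this $3$ fails to be followed by $450$ with probability at least $1/18$.

So the round is completed and good with conditional probability at most $1-q$, where $q=18^{-2}$. Take $N=1+\lceil3q^{-1}\log H\rceil$.

Each round of the first run of $N-1$ consecutive good rounds opens with a safe history. The probability that this run starts at any given time is therefore at most $(1-q)^{N-1}\le H^{-3}$. By Step 1, $s_t$ can be outer only if the run starts at one of the times $0,\dots,t-1$. Thus $\Pr(s_t\text{ is outer})\le tH^{-3}$ for every label sequence, and hence unconditionally. The student is confined. ∎
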